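# Noise Without Forgetting: The Long-Run Value of Partially Observed Zero-Sum Markov Games with Gaussian Noise Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum Markov games with finite action sets and dynamics $s'=f(s,a,b)+\mathcal N(0,\sigma^2I)$, where $f$ is bounded and measurable. When the state is observed, the noise erases the effect of the initial state on the long-run value. We show that this can fail when the players observe neither the state nor each other's actions. In our games the state lies in $\mathbb R^3$, one player sees a single coordinate through further Gaussian noise, and the other remembers only its own actions. For every $\epsilon>0$, one such game has two Gaussian initial laws with long-run values $0$ and at least $1-\epsilon$. Moreover, no algorithm distinguishes games of long-run value $0$ from games of long-run value at least $1-\epsilon$. With a smaller, computable gap, both statements hold at every positive signal-to-noise ratio. They also hold for finite games whose joint law of next state and signal is rational and strictly positive.

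## 1 Introduction

Zhou et al. [2024] solve zero-sum Markov games whose next state is a bounded nonlinear function of the current state and actions, plus Gaussian noise. Following Ren et al. [2022, 2023], they use the noise to simplify the problem. One of its benefits is that all transition laws overlap. The system therefore forgets its past, and long horizons are essentially no harder than moderate ones. They close by asking about players who act independently.

This paper asks whether that benefit survives when the players' *information* is separate. There is good reason to expect so. Whatever the players do, at each step the state is redrawn from a fixed law with probability bounded below, and the new observations are redrawn with it. In finite games with public actions and signals, a condition of this kind makes the long-run value approximable [Chatterjee et al., 2026].

We show that the answer is negative.

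| Information | Transitions | Reference | Long-run value |
|---|---|---|---|
| State observed | Bounded drift, Gaussian noise | Section 2.1 | Independent of the initial law |
| Public actions and signals | Finite, Doeblin condition | Chatterjee et al. [2026] | Approximable |
| One player, hidden state | Finite, unrestricted | Madani et al. [2003] | Not approximable |
| Public actions and signals | Finite, unrestricted | Ziliotto [2016] | May not exist |
| **Private** | **Bounded drift and Gaussian noise, or finite and strictly positive** | **This work** | **May depend on the initial law; not approximable** |

Table 1: The effect of noise on long-run values.

The contributions are the following.

1. We construct a partially observed Gaussian game in dimension three whose value depends on the initial law at all horizons (Theorem 1 and Corollary 1).
2. We prove that approximating the long-run value of such games is undecidable (Corollary 2).
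3. We extend both results, with a smaller gap, to arbitrarily strong noise and to finite games with nearly uniform transitions and signals (Theorem 2).

The mechanism is as follows. One player holds a secret sign, and the other is paid for guessing it. A change of sign triggers a noisy alarm, but a rare change could normally be hidden among false alarms. We force the holder to repeat random labels across arbitrarily long time intervals. If it does so, the signals reveal exactly nothing about the sign, but a lasting change of sign becomes visible at all time scales. If it abandons a time scale, the signals begin to leak the sign. The guesser collects these leaks faster than the holder can hide a change.

### 1.1 Related works

**Games with signals.** Finite partially observed Markov decision processes have a uniform value [Rosenberg et al., 2002], but it cannot be approximated in general [Madani et al., 2003]. With two players the limit value may fail to exist [Ziliotto, 2016]. These negative results use transitions that can preserve hidden information indefinitely, which strict positivity excludes. The closest positive result is that of Chatterjee et al. [2026]. Our finite games show that its approximation guarantee does not extend to private information, even under strict positivity.

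**Planning through forgetting.** Stability of the filter yields planning algorithms for observable single-agent problems [Golowich et al., 2023] and for games with information sharing [Liu and Zhang, 2023]. In our games the state forgets quickly given the actions. The lasting memory lies in the players' strategies.

**Borrowed techniques.** Enforcing a hierarchy by local rules goes back to Berger [1966] and Robinson [1971]. Gács [2001] used a hierarchy to store a bit forever in an infinite noisy cellular automaton. Our masks adapt the randomization of matrix products of Kilian [1988], and our compasses are a classical analogue of conjugate coding [Wiesner, 1983]. The search follows the Hex argument of Gale [1979]. Its analysis uses randomized thresholds as in adaptive data analysis [Dwork et al., 2015].

## 2 Background and Preliminaries

### 2.1 Gaussian games with private observations

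At stages $t=1,2,\dots$, players P1 and P2 simultaneously choose $a_t$ and $b_t$ from finite sets. P1 receives $r_t=r(s_t,a_t)\in[-1,1]$ from P2.

**Assumption 1 (Dynamics).** $s_{t+1}=f(s_t,a_t,b_t)+\xi_t$, where $f$ is measurable, $\|f\|\le c_f$, and the $\xi_t\sim\mathcal N(0,\sigma^2I_3)$ are independent.

**Assumption 2 (Observations).** Both players know the game and recall their own actions. P1 also observes the second coordinate of $s_t$ plus independent $\mathcal N(0,\sigma^2)$ noise. Nothing else is observed, including rewards.

We call such a game a *Gaussian game*. For an initial law $\mu$, let $v_\gamma(\mu)$ be the value of $(1-\gamma)\mathbb E\sum_t\gamma^{t-1}r_t$. The *long-run value* is $\liminf_{\gamma\to1}v_\gamma(\mu)$. Our bounds come from explicit strategies and hold stage by stage. They therefore apply equally to upper and lower values and to average rewards.

For comparison, suppose that both players observe the state. All transition densities dominate one function of integral $p>0$. The Bellman equation gives $\mathrm{span}(V)\le2+(1-p)\,\mathrm{span}(V)$ for the unnormalized value $V$. Hence
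$$|v_\gamma(\mu)-v_\gamma(\mu')|\le2(1-\gamma)/p .$$

A *positive finite game* has finitely many states, actions and signals, and rational data. Every pair of next state and signal has positive probability from every state and action pair. P1 observes the signal and P2 observes nothing.

### 2.2 Wang tiles

A tile is a tuple $(E,W,N,S)$ of edge colours. A finite set $\mathcal T$ of tiles *tiles the plane* if copies can be placed on $\mathbb Z^2$ with adjacent colours equal. This property is undecidable [Berger, 1966]. By compactness, if it fails then some finite square cannot be tiled.

## 3 Construction of the Game

Fix a nonempty tile set $\mathcal T$. We first define a graph on time, then P2's actions, and then a noisy channel from P2 to P1. Finally we embed the channel in a Gaussian game.

### 3.1 A graph on time

The *level* of an integer $x\ne0$ is the largest $m$ such that $2^m$ divides $x$. Points of level $0$ are *leaves*, and $0$ has level $\infty$. A point $x$ of level $m$ has a unique *orientation* $\varsigma\in\{\pm1\}$ such that its *parent* $x+\varsigma2^m$ has level $m+1$. Orientations alternate along each level.

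Every point has the same finite set of *ports*. The graph $G$ has the following edges, each joining a port $p$ to its partner $\bar p$.

| Edge | From | To | Level |
|---|---|---|---|
| time | $(x,\mathrm{next})$ | $(x+1,\mathrm{prev})$ | $-1$ |
| tree | $(x,\mathrm{up}_\varsigma)$ | $(x+\varsigma2^m,\mathrm{down}_\varsigma)$ | $m$ |
| grid-$i$, $0\le i\le9$ | $(x,i^+)$ | $(x+2^{1+(i+1)m},i^-)$ | $m$ |

In the last two rows, $x$ has level $m$ and orientation $\varsigma$. If the level-$m$ points are numbered consecutively, a grid-$i$ edge advances the number by $(2^m)^i$. We write $G_\omega$ for the translate of $G$ by $\omega\in\mathbb Z$. Its edges of level at most $m$ depend only on $\omega$ modulo $2^{m+2}$.

Every tree or grid edge has a *route*, which is a path between its endpoints along edges of lower level.

- **Tree edge of orientation $\varsigma$.** Follow $\mathrm{down}_{-\varsigma}$ until reaching a leaf, then take one time step in direction $\varsigma$.
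- **Grid-$i$ edge from a leaf.** Follow $\mathrm{next}$ twice.
- **Grid-$i$ edge from a non-leaf.** Follow $\mathrm{down}_+$, then $i^+$ exactly $2^{i+1}$ times, then $\mathrm{up}_+$.

A route of level $m$ visits $O(m+1)$ distinct points. They lie within distance $2^m$ of the interval spanned by the edge.

Finitely many local *instructions* describe all routes. A *leg* is a symbol with an associated departure port. A *source* instruction emits a leg, a *relay* absorbs one leg and emits one, and a *sink* absorbs one.

Each grid route has a separate leg for each position in its word of ports, with unconditional relays between them. Its source and sink apply at leaves or at non-leaves, according to the version.

The tree route of orientation $\varsigma$ has a descending leg and a time-step leg. Its source applies at points of orientation $\varsigma$. Its relay absorbs the descending leg and applies at points of orientation $-\varsigma$. Both emit the descending leg at a non-leaf and the time-step leg at a leaf. Its sink absorbs the time-step leg at a non-leaf.

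At any point, at most one applicable instruction emits a given leg, and at most one absorbs it. Thus a route in $G$ is determined by its source, and also by its sink.

### 3.2 Actions and faithful play

A *pad* consists of a direction in $\{\pm(1,0),\pm(0,1)\}$ and, for each leg, a $3\times3$ signed permutation matrix called a *mask*. An action $b\in\mathcal B$ of P2 consists of:

- a sign $Z\in\{\pm1\}$, a leaf bit $\ell$, and an orientation $\varsigma$;
- a counter $c\in\mathbb Z_4\cup\{\bot\}$, two bits $e_\pm$, and four colours $(E,W,N,S)$;
- one pad for every port.

The action is a *seam* if $c\ne\bot$. We impose two restrictions on $\mathcal B$. The colours of a non-seam form a tile of $\mathcal T$. A non-leaf seam has $e_+=1$ or $e_-=1$.

Ports carry the following *tags*, with $\bot+1=\bot$. Unlisted ports have an empty tag.

| $p$ | Tag at $p$ | $\bar p$ | Tag at $\bar p$ |
|---|---|---|---|
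| next | $\ell$ | prev | $1-\ell$ |
| $\mathrm{up}_\pm$ | $\mathbf 1[c=0]$ | $\mathrm{down}_\pm$ | $e_\pm$ |
| $0^+$ | $(\varsigma,E)$ | $0^-$ | $(-\varsigma,W)$ |
| $1^+$ | $(c+1,N)$ | $1^-$ | $(c,S)$ |

Number all pairs (pad, tag) by distinct integers. The *label* $\lambda_p(b)$ is the number of the pair at port $p$. Given actions $(b_x)_{x\ge1}$, an edge is *matched* if its two labels agree. We write $Z_x$ for the sign of $b_x$.

If $\mathcal T$ tiles the plane, then all data other than signs and pads can be fixed so that leaf bits and orientations are those of $G$ and tags agree on every edge (Appendix B). *Faithful play* uses these data and one uniform sign $Z$ at all times. It puts one uniform pad on both ends of each edge, and an unshared uniform pad on every remaining port. All these choices are independent.

### 3.3 The channel

We define three kinds of functions.

**Compass functions.** Let $g_p(b)$ be the direction at port $p$ if $Z=1$. If $Z=-1$, rotate that direction by the angle with cosine $4/5$ and sine $3/5$. The coordinates of these unit vectors form the list $\Phi^{\rm c}$. The *defect* of an edge from $(x,p)$ to $(y,\bar p)$ is
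$$1-\langle g_p(b_x),g_{\bar p}(b_y)\rangle\ge0.$$
It is zero if the edge is matched and $Z_x=Z_y$. It is at least $1/5$ if $Z_x\ne Z_y$.

**Route functions.** For a leg $q$ with port $p$, let $O_q(b)$ and $I_q(b)$ be the masks for $q$ at ports $p$ and $\bar p$. Put $u(n)=(n^2,-2n,1)^\top$ and $w(n)=(1,n,n^2)^\top$. Consider a route for an edge with ports $(p_0,\bar p_0)$. Its instructions define the arrays
$$\text{source: } Z\,O_q\,u(\lambda_{p_0}),\qquad \text{relay from $q$ to $q'$: } O_{q'}I_q^\top,\qquad \text{sink: } w(\lambda_{\bar p_0})^\top I_q^\top .$$
An array is set to zero if its instruction does not apply to the declared leaf bit and orientation of $b$. The entries of all these arrays form the list $\Phi^{\rm r}$.

Suppose that all instructions along a route from $x$ to $y$ apply and that its edges are matched. The masks then cancel, and the product of its arrays is
$$Z_x\big(\lambda_{p_0}(b_x)-\lambda_{\bar p_0}(b_y)\big)^2. \tag{1}$$

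**Reports.** Let $\mathcal B^+=\mathcal B\cup\{\mathsf{hide},\mathsf{tell}\}$, and let $b_0$ be one of the two new symbols. The report at time $x$ is $(\ell,\varsigma,\Delta_x,A_x)$. For $x\ge2$,
$$\Delta_x=Z_x-Z_{x-1},\qquad A_x=Z_x\mathbf 1[\text{the time edge }(x-1,x)\text{ is unmatched}].$$
We set $\Delta_1=0$ and $A_1=Z_1\mathbf 1[b_0=\mathsf{tell}]$.

Fix rational numbers $\delta\in(0,1)$ and $\kappa>0$, with $\kappa|\phi|\le1/2$ for all listed functions. The channel $\mathsf W(\cdot\mid b_{x-1},b_x)$ outputs $o_x=(o^{\rm c}_x,o^{\rm r}_x,o^1_x,o^2_x)$ in a finite set $\mathcal O$. Given the actions, all components at all times are independent, with the following laws.

- $o^{\rm c}_x=(\phi,\varepsilon)\in\Phi^{\rm c}\times\{\pm1\}$ with probability $(1+\kappa\varepsilon\phi(b_x))/(2|\Phi^{\rm c}|)$.
- $o^{\rm r}_x$ is defined in the same way from $\Phi^{\rm r}$.
- Each of $o^1_x,o^2_x$ is the report with probability $1-\delta$, and a uniform report otherwise.

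All probabilities are positive. Every listed function, and every function of a report, has a bounded unbiased estimator from the corresponding component.

### 3.4 Embedding in a Gaussian game

Number the elements of $\mathcal B^+$ and $\mathcal O$ by positive integers, and choose a spacing $L>0$. Let $[\cdot]$ decode a real number to the nearest codeword $Li$ of the relevant alphabet. Let $\Gamma$ be the resulting channel on $\mathcal B^+$ with noise variance $\sigma^2$. Let $\Gamma'$ be the channel on $\mathcal O$ with variance $2\sigma^2$.

Both matrices are invertible (Appendix A). With $U$ denoting the uniform kernel and $\rho\in(0,1)$, define
$$\widetilde{\mathsf W}=U+\rho^{-1}\Gamma^{-1}(\mathsf W-U),\qquad K=\rho\,\Gamma'^{-1}+(1-\rho)U. \tag{2}$$
Here $\Gamma^{-1}$ acts on the previous-action argument. We will choose parameters that make both kernels positive.

P1's actions are $\pm1$. Let $o'(s,b)$ be the inverse-distribution-function sample from $\widetilde{\mathsf W}(\cdot\mid[s^{(1)}],b)$, using the standard normal distribution function at $s^{(3)}/\sigma$ as the uniform variable. Extend $Z$ by zero to the two new symbols, and put $\zeta=1/\|\Gamma^{-1}Z\|_\infty$. The game is
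$$f(s,a,b)=(Lb,\;Lo'(s,b),\;0),\qquad r(s,a)=\zeta\,a\,(\Gamma^{-1}Z)([s^{(1)}]). \tag{3}$$
Its two initial laws are $\mu_{b_0}=\mathcal N((Lb_0,0,0),\sigma^2I_3)$ for $b_0\in\{\mathsf{hide},\mathsf{tell}\}$. The game is specified by $\mathcal T$ and the rational parameters $\kappa,\delta,\rho,L/\sigma$.

## 4 Theoretical Results

**Theorem 1.** From a tile set $\mathcal T$ and a rational $\epsilon\in(0,1)$, one can compute a Gaussian game (3) with the following properties.

(a) From $\mu_{\mathsf{tell}}$, P1 has a strategy that guarantees $\mathbb Er_t\ge1-\epsilon$ for all $t\ge2$.

(b) If $\mathcal T$ tiles the plane, then from $\mu_{\mathsf{hide}}$ P2 has a strategy that guarantees $\mathbb Er_t=0$ for all $t$.

(c) If $\mathcal T$ does not tile the plane, there is $t_0$ such that from $\mu_{\mathsf{hide}}$ P1 has a strategy that guarantees $\mathbb Er_t\ge1-\epsilon$ for all $t\ge t_0$.

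One can also compute a positive finite game with two initial laws having these properties.

P1 can always secure $0$ by tossing coins. Taking a single tile of one colour gives the first consequence.

**Corollary 1.** For every $\epsilon>0$, some Gaussian game has $v_\gamma(\mu_{\mathsf{hide}})=0$ and $v_\gamma(\mu_{\mathsf{tell}})\ge\gamma(1-\epsilon)$ for all $\gamma\in(0,1)$.

Berger's theorem gives the second.

**Corollary 2.** Fix $\epsilon\in(0,1)$. No algorithm distinguishes long-run value $0$ from long-run value at least $1-\epsilon$ in the games (3). The same holds for positive finite games.

We now state the lemmas behind Theorem 1. The first reduces the game to the channel, and the second is P2's guarantee.

**Lemma 1 (Embedding).** Suppose that the kernels (2) are positive. By stage $t+1$, P1 can simulate the channel outputs $o_1,\dots,o_t$, and
$$\mathbb Er_{t+1}=\zeta\,\mathbb E[a_{t+1}Z_t].$$
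If those outputs are independent of a random sign chosen by P2, then so are P1's actual observations.

**Lemma 2 (Secrecy).** Under faithful play with $b_0=\mathsf{hide}$, the channel outputs are independent of $Z$.

For P1's guarantees we fix an arbitrary action sequence of P2. This suffices because P2 observes nothing. The letters $C,c'$ denote computable positive constants depending only on $\mathcal T$, $\kappa$, and a lower bound on $1-\delta$.

Let $J$ be an interval of $2^{k+1}$ positive integers. Put
$$j=\lfloor k/11\rfloor,\qquad M=2^j,$$
so that $2M^{11}\le|J|\le2^{11}M^{11}$. Let $J_m$ be $J$ with $2^{m+2}$ points removed at each end.

**Definition 1.** The interval $J$ is *regular* if $Z$ is constant on $J$ and some $\omega$ satisfies the following for every $m=-1,\dots,j$.

- All level-$m$ edges of $G_\omega$ with both ends in $J_m$ are matched.
- If $m=-1$, the declared leaf bits on $J_m$ are those of $G_\omega$.
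- If $m\ge0$, the declared orientations of the level-$m$ points of $J_m$ are those of $G_\omega$.

The interval is *mixed* if each sign occupies at least $1/8$ of it.

**Lemma 3 (Tilings).** If $\mathcal T$ does not tile the plane, then no interval is regular once $k$ is large enough.

Let $T_\omega(J)$ be the total defect of the tree and grid edges of $G_\omega$ that have level at most $j$ and both ends in $J_j$. Put $\theta=|J|/M^3$.

**Lemma 4 (Tests).** Let $k$ be large. If $J$ is regular, then $\min_\omega T_\omega(J)=0$. If $J$ is mixed, then $\min_\omega T_\omega(J)\ge4\theta$.

Write $\bar Z(I)$ for the average sign on a set $I$.

**Lemma 5 (Evidence).** For nonempty $I\subseteq J$, there is a statistic $S(J,I)$ of $(o^{\rm r}_x,o^2_x)_{x\in J}$ with $|S|\le\Lambda_k:=e^{Ck^2}$ and the following properties.

- If $J$ is regular, then $\mathbb ES=0$.
- If $J$ is not regular and $z\bar Z(I)\ge1/2$ for a sign $z$, then $z\,\mathbb ES\ge1/4$.

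The second conclusion also holds for intervals containing $0$ and $1$, provided that $b_0=\mathsf{tell}$ and $I$ consists of positive times.

About $e^{O(k^2)}$ irregular intervals therefore suffice to learn a sign. The test below errs with probability about $e^{-M}$, which is far smaller than the reciprocal of this number. This gap drives P1's strategy.

Fix a time $t$ and a large $k_0$. For $k\ge k_0$ and $i\in\mathbb Z$, define the *cell* of row $k$
$$J_{k,i}=\big(t-(i+2)2^k,\;t-i2^k\big].$$
Join $J_{k,i}$ to $J_{k,i+1}$. Also join $J_{k+1,i}$ to $J_{k,2i}$, $J_{k,2i+1}$ and $J_{k,2i+2}$. This graph triangulates a half-plane whose boundary is row $k_0$. Its degrees are at most $7$, and adjacent cells overlap in at least half of each.

Each cell is declared *open* or *closed* when first examined. A cell not contained in $[1,t]$ is closed. Otherwise the *statistical test* closes it with probability
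$$\big(1+\exp(-M(\widehat T-2\theta)/\theta)\big)^{-1},\qquad \widehat T=\min_\omega\widehat T_\omega(J). \tag{4}$$
Here $\widehat T_\omega$ is obtained by substituting the unbiased estimators of the compass functions.

---

**Algorithm 1: Guessing $Z_t$**

1. Use (4) in rows above $k_0$. In row $k_0$, declare a cell $J\subseteq[1,t]$ open if $o^1_x$ reports $\Delta_x=0$ whenever $x-1,x\in J$.
2. If $J_{k_0,0}$ is closed, read $Z_t$ from its reports $o^1$ and stop.
3. Start at the boundary edge $\{J_{k_0,-1},J_{k_0,0}\}$. Repeatedly enter the next triangle, examine its third vertex, and leave through its other edge with one open and one closed end.
4. For each closed cell $J$ encountered, record $I=J\cap J'$, where $J'$ is an adjacent open cell of the search.
5. If one row accumulates $2N_k$ closed cells contained in $[1,t]$, where $N_k=\lceil e^{k^3}\rceil$, stop. Select $N_k$ disjoint ones and output the sign of $\sum S(J,I)$.
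6. If the path leaves through a boundary edge, stop. Read from $o^1$ the sign on the overlap of its two cells and output it.

---

To *read* a sign means to sum reported differences, starting from a reported sign change or from $A_1$. If this is impossible, the output is arbitrary. For Theorem 1(c), we choose $k_1>k_0$ large enough for Lemma 3 and declare all cells of rows $k\ge k_1$ closed.

**Lemma 6 (Search).** The search terminates and examines at most
$$Q_k=8\sum_{k'=k_0}^{k+1}(2N_{k'}+3)$$
cells of rows at most $k$. For large $k_0$, with probability at least $1-e^{-k_0^3}$, no application of (4) closes a regular cell or opens a mixed cell. These statements also hold if (4) is used in row $k_0$.

The lemmas are proved in Appendices A–E, and Theorem 1 in Appendix F.

## 5 Arbitrarily Strong Noise

Theorem 1 uses a large ratio $c_f/\sigma$. The phenomenon has no threshold in this ratio.

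**Theorem 2.** Given $\mathcal T$ and a rational $\beta\in(0,1)$, one can compute a rational $\eta>0$ and a Gaussian game with $c_f\le\beta\sigma$ that satisfies Theorem 1(a)–(c) with $\eta$ in place of $1-\epsilon$. The same holds for a positive finite game whose joint probabilities of next state and signal are all within a factor $1\pm\beta$ of uniform.

Consequently, in either class, no algorithm approximates the long-run value to an accuracy given as input. The proof is in Appendix F.

## 6 Conclusion

Gaussian noise makes the state forget its past, but it need not make a game with private observations forget. Optimal play can preserve one bit forever and can be forced to encode a tiling of the plane.

These are worst-case results. Our drift is piecewise constant and P2's action set is very large. The results do not concern the fully observed games of Zhou et al. [2024]. We also leave open whether every positive finite game has a uniform value.

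## A Derivation of the Embedding

**Invertibility.** Suppose that a combination of the $n$ rows of $\Gamma$ vanishes. The corresponding combination of Gaussian densities integrates to zero on each of the $n$ decoding intervals, so it has at least $n$ zeros. After division by a Gaussian density, it is a combination of $n$ distinct real exponentials. By Rolle's theorem, a nontrivial combination of this kind has at most $n-1$ zeros. So $\Gamma$ is invertible, and likewise $\Gamma'$. The rows of their inverses sum to one, so the rows of the kernels (2) do too.

**Proof of Lemma 1.** Condition on P2's actions. The pairs $(s^{(1)}_x,s^{(3)}_x)$ are independent over $x$. Hence the symbols $o'_x=o'(s_x,b_x)$ are independent, with laws
$$\Gamma\widetilde{\mathsf W}=U+\rho^{-1}(\mathsf W-U).$$
At stage $x+1$, P1 decodes its observation and applies $K$. Since $\Gamma'K=\rho I+(1-\rho)U$, the result has law $\mathsf W$.

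The noise in $s^{(1)}_{t+1}$ is independent of P1's information at stage $t+1$. Averaging over it in (3) gives the reward formula. In the same way, $\mathbb Er_1=0$.

The matrix $\rho I+(1-\rho)U$ is invertible. The joint law of the $o'_x$ is therefore a fixed linear function of the joint law of the $o_x$. If the latter does not depend on the sign, neither does the former. P1's observations are obtained from the $o'_x$ by adding independent noise. ∎

**Finite version.** Replace both $\Gamma$ and $\Gamma'$ by $\rho I+(1-\rho)U$ on their alphabets, and use the states $(h,o')\in\mathcal B^+\times\mathcal O$. From first coordinate $h$ and action $b$, give the next state $(h',o')$ and signal $o$ the probability
$$\Gamma(b,h')\,\widetilde{\mathsf W}(o'\mid h,b)\,\Gamma'(o',o).$$
Initially $h\sim\Gamma(b_0,\cdot)$, and the reward is $\zeta a(\Gamma^{-1}Z)(h)$. All data are rational, and the proof of Lemma 1 applies with $K=I$.

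## B Tilings

**Existence of faithful play.** Make every leaf a seam. Suppose that the level-$m$ seams form one residue class modulo $2\cdot4^m$, which is the length of a level-$m$ grid-1 edge. Give them cyclically increasing counters.

Those with counter $0$ form one class modulo $2\cdot4^{m+1}$. This modulus is divisible by $2^{m+2}$, so they share an orientation. Their parents therefore form one class with the same modulus. Make these parents the level-$(m+1)$ seams, and set each $e_\pm$ to the tag of the corresponding child.

Number the level-$m$ points so that the seams are the multiples of $2^m$. Fix a tiling of the plane. For $1\le\alpha<2^m$, give point $\alpha+2^m\alpha'$ the tile at $(\alpha,\alpha')$. Seams copy the facing colours of adjacent non-seams and use one fixed colour elsewhere. All tags now agree.

**Proof of Lemma 3.** Let $J$ be regular. We claim that, for $0\le m\le j$, the level-$m$ seams in $J_m$ lie in one class modulo $2\cdot4^m$. This is immediate for $m=0$.

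Assume the claim for $m$. Matched grid-1 edges force the counters to increase cyclically, so the points with counter $0$ lie in one class modulo $2\cdot4^{m+1}$. A level-$(m+1)$ seam in $J_{m+1}$ has both children in $J_m$. By the restriction on $e_\pm$ and the matched tree edges, one of them has counter $0$. The claim for $m+1$ follows as in the construction above.

Number the level-$j$ points of $J_j$ so that all seams are multiples of $M$. For large $k$ there are more than $2M^2$ such points. Grid-0 and grid-1 edges advance the number by $1$ and by $M$. The points $\alpha+M\alpha'$, with $1\le\alpha<M$ and $M-1$ consecutive values of $\alpha'$, thus tile a square of side $M-1$. This is impossible for large $k$. ∎

## C Proof of Secrecy

Under faithful play with $b_0=\mathsf{hide}$, the reports are deterministic. Expand the probability of any finite output sequence. It is a fixed linear combination of expectations of products, each containing at most one compass function and at most one route function per time. It suffices to show that each such expectation is the same for $Z=1$ and $Z=-1$. We may assume that all instructions in the product apply.

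**Products without a source or sink.** Relays depend only on masks, which are independent of the sign and the directions. Each direction occurs in at most two compass factors. For either sign, the compass vector has mean $0$ and second-moment matrix $I_2/2$. The expectation therefore does not depend on $Z$.

**Products with a source or sink.** We show that the expectation is zero. Among the sources and sinks present, choose one whose target edge $e$ has the lowest level. Follow the route of $e$ from that end.

Each edge $e'$ of this route has lower level than $e$. By minimality, no factor uses the numerical label of $e'$. The mask of the corresponding leg on $e'$ can then occur only in the emitting instruction at one end of $e'$ and the absorbing instruction at the other. These two instructions are unique, and each is linear in the mask.

Suppose that some instruction of the route is absent from the product. This includes the case in which the route reaches a nonpositive time. At the first absence, one mask occurs in exactly one factor. Negating that mask preserves its law and negates the product, so the expectation is zero.

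Otherwise the product contains one entry of every array along the route. A uniform signed permutation matrix $P$ satisfies $\mathbb E[P_{\alpha n}P_{\alpha'n'}]=\frac13\mathbf 1[\alpha=\alpha',n=n']$. For a fixed vector $v$ and matrix $Q$, this gives
$$\mathbb E\big[(Pv)_\alpha(QP^\top)_{\alpha''\alpha'}\big]=\tfrac13\mathbf 1[\alpha=\alpha'](Qv)_{\alpha''}.$$
Condition on everything except the masks of this route, and average over them in order. The result is a multiple of $w(\lambda)^\top u(\lambda)=0$, where $\lambda$ is the common label of $e$. This proves Lemma 2. ∎

## D Analysis of a Single Interval

### D.1 Proof of Lemma 4

The regular case is immediate. Suppose that $J$ is mixed, and fix $\omega$. Let $B$ be the number of edges counted by $T_\omega$ whose ends have different signs. Then $B\le5T_\omega$.

Number the level-$j$ points of $J_j$ as $1,\dots,n$, where $n\le2^{10}M^{10}$. Every $0<h<n$ can be written as $\sum_{i=0}^9h_iM^i$ with $0\le h_i\le2^{10}M$. Join each point to the point $h$ places later by the corresponding grid steps, in a fixed order. For fixed $h$, an edge lies on at most $2^{10}M$ of these paths.

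Hence at most $2^{10}MBn$ pairs have different signs. If $n_-$ of the $n$ points have the minority sign, there are at least $n_-n/2$ such pairs. Thus $n_-\le2^{11}MB$.

At most $|J|/(2M)+1+16M$ points of $J$ have level above $j$ or lie within $8M$ of an end. Every other point is joined to its level-$j$ ancestor by tree edges inside $J_j$. It has the majority sign of level $j$, unless that ancestor is in the minority or the path changes sign. Each minority ancestor and each sign-changing edge accounts for fewer than $2M$ points. Therefore
$$|J|/8\le |J|/(2M)+1+16M+2M(2^{11}M+1)B .$$
For large $k$, this gives $T_\omega\ge c'|J|/M^2\ge4\theta$. ∎

### D.2 Proof of Lemma 5

**The quantities to be estimated.** Let $H_0(x)$ be the declared leaf bit at $x$. For $m\ge1$, let $H_m(x)$ indicate that $x+2^m-1$ is declared a leaf and that the points $x+2^m-2^l$, $0\le l<m$, all have declared orientation $-1$. If the declarations below level $m$ agree with $G_\omega$ on these points, then following parents from the leaf shows that $H_m(x)$ indicates that $x$ has level $m$.

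Put
$$F_{-1}=\sum_{x-1,\,x\in J_{-1}}A_x .$$
For $m\ge0$, consider every start $x$ and every type of level-$m$ route, with its points at the offsets prescribed in Section 3.1 and both ends in $J_m$. Include both tree orientations. Let $F_m$ be the sum of $H_m(x)$ times the product of the route's arrays. Masks are orthogonal, so $|F_m|\le C_1|J|$ for a constant $C_1\ge1$.

Finally, put
$$F_*=\bar Z(I)\sum_{x-1,\,x\in J}\mathbf 1[\Delta_x\ne0].$$
If $\Delta_x\ne0$, then $Z_x=\Delta_x/2$ and $Z_{x-1}=-\Delta_x/2$. Every other sign is obtained from one of these by adding or subtracting differences at other times. Thus $F_*$ is a sum of products of functions of at most two distinct reports, with total coefficient mass $O(|J|^2)$.

Every term of $F_m$ is a product of $O(m+1)$ arrays at distinct times and $O(m+1)$ functions of distinct reports. Substituting the independent unbiased estimators from $o^{\rm r}$ and $o^2$ gives unbiased estimators $\widehat F_*$ and $\widehat F_m$. With $\Theta=8C_1|J|$, define
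$$S=\Theta^{j+2}\widehat F_*+\sum_{m=-1}^{j}\Theta^{j-m}\widehat F_m .$$
Then $|S|\le e^{Ck^2}$.

**Nonconstant sign.** Here $zF_*\ge1/2$. The remaining terms have total mean at most $2C_1|J|\Theta^{j+1}=\Theta^{j+2}/4$ in absolute value. Hence $z\mathbb ES\ge1/4$.

**Constant sign $z$.** Now $F_*=0$. We show by induction on $m$ that, if Definition 1 holds below level $m$, then $zF_m$ is a nonnegative integer. We also show that it vanishes exactly when the definition can be extended to level $m$.

For $m=-1$, the number $zF_{-1}$ counts unmatched time edges. If it is zero, the leaf bits alternate, which determines $\omega$ modulo $2$.

Let $m\ge0$. The lower levels determine $\omega$ modulo $2^{m+1}$, and $H_m$ selects exactly the level-$m$ points. Their routes stay inside $J_{m-1}$ and use matched edges. This holds for either declared orientation of the starting point. By (1), each nonzero term is $z$ times the square of an integer.

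If all terms vanish, the level-$m$ grid edges are matched. The grid-0 tags then force the declared orientations to alternate. Adding $2^{m+1}$ to $\omega$ reverses the level-$m$ orientations and preserves all lower levels, so one of the two choices agrees with the declarations. For that choice the tree edges are matched too. Conversely, if the definition holds at level $m$, all terms vanish. This completes the induction.

If $J$ is regular, it follows that $\mathbb ES=0$. Otherwise, let $m$ be the first index with $F_m\ne0$. Its contribution to $z\mathbb ES$ is at least $\Theta^{j-m}$. The later contributions total at most $\Theta^{j-m}/4$ in absolute value.

**Intervals containing $0$ and $1$.** Under $\mathsf{tell}$, we have $Z_x=A_1+\sum_{1<y\le x}\Delta_y$. Take $S$ to be the resulting unbiased estimator of $\bar Z(I)$. ∎

## E Analysis of the Search

We prove Lemma 6.

**The path.** A triangle has either zero or two edges with one open and one closed end. A path started at such a boundary edge therefore never repeats a triangle. Only finitely many cells can be open, so the path either stops in step 5 or leaves through a different boundary edge. Its open cells form a connected set containing $J_{k_0,0}$.

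Each examined closed cell is adjacent to an open one. If it is not contained in $[1,t]$, it must straddle an end of that interval. At most three cells per row do so. Hence each row contains at most $2N_k+3$ examined closed cells. Every examined cell is closed or adjacent to an examined closed cell, which gives the bound $Q_k$.

**One fixed test.** Fix a cell $J\subseteq[1,t]$ of row $k$. Let $\mathcal E_J$ be the event that $|\widehat T_\omega-T_\omega|>\theta$ for some $\omega$. There are $4M$ relevant values of $\omega$. Each time lies on boundedly many edges, so changing one compass output changes each $\widehat T_\omega$, and hence $\widehat T$, by at most $C$. McDiarmid's bounded-differences inequality gives
$$\Pr(\mathcal E_J)\le8M\exp(-c'\theta^2/|J|)\le8Me^{-c'M^5}.$$
Outside $\mathcal E_J$, Lemma 4 shows that the coin in (4) errs with probability at most $e^{-M}$.

**Adaptivity.** Let $\mathcal A_J$ be the event that the search examines some cell of row at most $k$ that meets $J$. Condition on all outputs other than the compass outputs in $J$. Until $\mathcal A_J$ occurs, these compass outputs influence only tests in rows $k'>k$. At most three cells of each such row meet $J$.

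Let $M'$ be the parameter of row $k'$. In (4), the logarithm of the probability of either outcome is Lipschitz in $\widehat T$ with constant $M'^4/2^{k'+1}$. Changing all compass outputs in $J$ therefore changes the probability of any sequence of outcomes preceding $\mathcal A_J$ by a factor of at most
$$\exp\Big(C\sum_{k'>k}2^{k-k'}M'^4\Big)\le e^{CM^4}.$$
The next cell and the decision to stop depend only on earlier outcomes. Summing over the sequences that lead to $\mathcal A_J$ gives
$$\Pr(\mathcal A_J\cap\mathcal E_J)\le e^{CM^4}\Pr(\mathcal A_J)\Pr(\mathcal E_J).$$

A cell of row at most $k$ meets at most three cells of row $k$. Thus $\sum_J\Pr(\mathcal A_J)\le3Q_k$, where $J$ ranges over row $k$. Each test uses a fresh coin, so the total error probability is at most
$$\sum_{k\ge k_0}Q_k\big(e^{-M}+24M\,e^{CM^4-c'M^5}\big).$$
Here $Q_k\le Ce^{(k+1)^3}$ and $M\ge2^{k/11-1}$. For large $k_0$ the sum is at most $e^{-k_0^3}$. ∎

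## F Proofs of the Theorems

### F.1 A common step

Suppose that $J_{k_0,0}$ is open with constant sign, that no examined open cell is mixed, and that no examined closed cell is regular.

If a cell is not mixed, its majority sign occupies more than $3/4$ of its overlap with any adjacent cell. Adjacent open cells therefore have the same majority sign. By connectivity, all open cells of the search have majority sign $Z_t$. Every recorded set then satisfies
$$Z_t\bar Z(I)\ge1/2. \tag{5}$$

The search is independent of $(o^{\rm r},o^2)$. Suppose that it stops in step 5, in row $k$. Cells of that row with indices of equal parity are disjoint, so $N_k$ disjoint cells can be selected. Conditionally on the search, their statistics are independent. By (5) and Lemma 5, each satisfies $Z_t\mathbb ES\ge1/4$. Hoeffding's inequality bounds the probability of a wrong output by
$$\exp\big(-N_k/(32\Lambda_k^2)\big)\le e^{-k_0^3} \tag{6}$$
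for large $k_0$.

In case (c), the cells of row $k_1$ are irregular by Lemma 3, so closing them introduces no error. The search never reaches a higher row. Its cells form an overlapping connected family of total length at most $Q_{k_1}2^{k_1+1}$. For larger $t$, it never meets time $1$.

### F.2 Proof of Theorem 1

Fix $\kappa$, require $\delta\le1/2$, and choose $k_0$ large enough for the lemmas and for $2e^{-k_0^3}\le\epsilon/8$. Then choose $\delta$ so that
$$\delta\,Q_{k_0}2^{k_0+1}\le\epsilon/8.$$
Each report $o^1_x$ is wrong with conditional probability at most $\delta$ when it is first read. With probability at least $1-\epsilon/8$, all reports that are read are correct.

On this event, open cells of row $k_0$ have constant sign. Closed cells of that row contained in $[1,t]$ have a sign change, so they are irregular.

The closed cell used in step 2 or step 6 therefore contains either a sign change or time $1$. In both situations its reports determine its signs, using $A_1$ in case (a). Step 2 is thus correct, and step 6 is correct by (5). Together with Lemma 6 and (6), this shows that Algorithm 1 errs with probability at most $\epsilon/4$. The bound holds for every $t$ in case (a), and for all large $t$ in case (c).

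The channel $\mathsf W$ is now fixed and positive. Choose $\rho$ close enough to $1$ that $U+\rho^{-1}(\mathsf W-U)$ is positive. As $L/\sigma\to\infty$, both $\Gamma$ and $\Gamma'$ tend to the identity. For large $L$, the kernels (2) are therefore positive and $\zeta\ge1-\epsilon/2$. In the finite version, taking $\rho$ close to $1$ has the same effect.

Lemma 1 gives $\mathbb Er_{t+1}\ge(1-\epsilon/2)^2\ge1-\epsilon$, which proves (a) and (c). Part (b) follows from Lemmas 1 and 2.

All parameters of the game are chosen through effective inequalities. The numbers $k_1$ and $t_0$ enter only P1's strategy and its guarantee. ∎

### F.3 Proof of Theorem 2

Choose $L$ so small that $c_f\le\beta\sigma$. Next choose $\rho$ so small that $K$ is positive. Then choose $\kappa$ and $1-\delta$ so small that $\widetilde{\mathsf W}$ is positive. This is possible because $\mathsf W$ tends to $U$. In the finite version, the same order of choices makes all three factors of the transition probability as close to uniform as desired.

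Now choose $k_0$ large, write $\Lambda=\Lambda_{k_0}$, and use the test (4) in row $k_0$ as well. Define $Y\in[-1,1]$ as follows.

- If $J_{k_0,0}$ is closed, put $Y=0$.
- If the search stops in step 5, let $Y$ be its output.
- If it stops in step 6, put $Y=S(J,I)/\Lambda$ for the closed cell $J$ of the last edge.

Let P1 play a random sign with conditional mean
$$\frac{S(J_{k_0,0},\{t\})}{2\Lambda}+\frac{Y}{16\Lambda}.$$

Suppose first that $J_{k_0,0}$ is irregular or contains time $0$. Lemma 5 gives
$$\mathbb E[a_{t+1}Z_t]\ge\frac1{8\Lambda}-\frac1{16\Lambda}=\frac1{16\Lambda}.$$

Suppose next that $J_{k_0,0}$ is regular. The first statistic then has mean zero. On the event of Lemma 6, this cell is open with constant sign, so Section F.1 applies. By (5), (6) and Lemma 5, the conditional mean of $Z_tY$ is at least $1/(4\Lambda)$. Since $\Lambda=e^{Ck_0^2}$, for large $k_0$ we obtain
$$Z_t\mathbb EY\ge\frac1{4\Lambda}-2e^{-k_0^3}\ge\frac1{8\Lambda}.$$

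In both cases, $\mathbb E[a_{t+1}Z_t]\ge1/(128\Lambda^2)$. By Lemma 1, parts (a) and (c) hold with any positive rational $\eta<\zeta/(128\Lambda^2)$. Part (b) is unchanged, because Lemma 2 holds for all $\kappa$ and $\delta$. ∎
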